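# The price of positive and unlabeled feedback in active learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In active learning from positive and unlabeled examples (active PU learning), a request for a negative label is never answered, and a request for a positive label is answered with probability $\omega$. The label complexity bound of Mansouri, Zilles and Ben-David exceeds the classical bound for ordinary active learning by a factor $\theta/\omega$, where $\theta$ is the disagreement coefficient. They ask whether the extra $\theta$ is needed. We show that, measured against the actual label complexity of ordinary active learning, it is needed unless the unlabeled pool is doubly exponentially large. For problems that an ordinary active learner solves with $\Lambda$ labels, we determine the worst-case number of PU requests, over a wide range of parameters, to be
$$\Theta\!\left(\frac{\theta\Lambda+\theta^2\ln(1/\varepsilon)\,\big(\ln\ln(1/\varepsilon)+\ln(1/\delta)\big)}{\omega}\right).$$
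For a class of disjunctions we also determine the tradeoff between requests and pool size.

## 1 Introduction

In many classification tasks only one of the two labels can be confirmed. A click shows that a user liked an advertisement, while the absence of a click shows very little. Learning from such data is called PU learning.

Mansouri, Zilles and Ben-David (2026) gave the first label complexity bounds for the active version of this problem, in which the learner chooses which points of an unlabeled pool to ask about. Apart from a term that does not depend on the accuracy $\varepsilon$, their bound for a class of VC dimension $d$ is
$$O\!\left(\frac{\theta^2\ln(1/\varepsilon)\,\big(d\ln\theta+\ln\ln(1/\varepsilon)+\ln(1/\delta)\big)}{\omega}\right).\tag{1}$$
This is $\theta/\omega$ times Hanneke's (2009) bound for the CAL algorithm of Cohn, Atlas and Ladner (1994). They regard the factor $1/\omega$ as inherent and leave the factor $\theta$ open.

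One might expect PU feedback to cost little more than $1/\omega$. Under a continuous distribution, the learner can recover the label of a point by asking about several near-copies of it. We show that this can require a doubly exponential pool, and that with smaller pools nothing can replace it. We prove three results.

1. On a class of monotone disjunctions under the uniform distribution, CAL uses $O(d\ln\theta)$ labels and $O(d\theta)$ unlabeled points. With a pool of size $n$, where $\omega n$ is at least a fixed polynomial in $d$, the optimal number of PU requests is
$$\Theta\!\left(\frac d\omega\,\min\Big\{\theta,\;1+\frac{d}{\ln\ln(\omega n)}\Big\}\right)$$
(Theorem 4.2).
2. Against the best ordinary learner, the full factor $\theta/\omega$ is necessary, even when the class prior is known. In particular, there are problems that take $O(\theta)$ ordinary labels but $\Omega(\theta^2/\omega)$ PU requests, for all pools of size up to $\exp(\exp(c\theta))$ (Theorem 4.4).
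3. When the class prior is unknown, the two terms of (1) that do not involve $d$ are necessary as well, including the $\ln\ln(1/\varepsilon)$ (Theorem 5.1). One algorithm, with a small pool, matches the last two lower bounds up to constant factors (Theorem 5.2 and Corollary 5.3).

These results compare the two kinds of feedback on the same problem. We do not claim that the product $\theta^2d$ in (1) is necessary; see Section 6. All our learners know the data distribution and $\omega$. This strengthens the lower bounds, but it is an assumption of the upper bounds. The algorithms of Mansouri et al. draw polynomially many unlabeled points, so they fall under the lower bounds.

### 1.1 Related Work

Kääriäinen (2006) removed label noise by repeating queries, and Hanneke and Yang (2015) adapted this to pools by discretizing the domain. Hanneke and Yang assume an inexhaustible pool and remark that their method may use a very large one. Balcan and Feldman (2013) obtain noise tolerance with polynomial pools for learners that use statistical queries. Price and Zhou (2023) compete with the best noise-tolerant learner when any point may be queried.

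Tradeoffs between labels and unlabeled data go back to Dasgupta (2005). Lower bounds for limited pools were proved by Balcan, Blais, Blum and Yang (2012), by Diakonikolas, Kane and Ma (2024), and by Sharma (2026). From the first two we take the idea of a union bound over all query sequences in the pool. In these works the limited pool already hurts a learner that sees exact labels, whereas in our examples a polynomial pool is enough for that learner.

The hierarchy of overlaps in our first example resembles Derrida's (1985) generalized random energy model. The factor $\ln\ln(1/\varepsilon)+\ln(1/\delta)$ in Theorem 5.1 arises as in the noisy threshold lower bound of Feige, Raghavan, Peleg and Upfal (1994). We know of no published result showing that PU feedback costs a polynomial factor beyond $1/\omega$ in active learning.

## 2 Preliminaries

### 2.1 Active Learning

An *instance* is a class $\mathcal H$ of functions $\mathcal X\to\{0,1\}$ together with a distribution $\mathcal D$ on $\mathcal X$. The target $\ell$ belongs to $\mathcal H$, and $\pi_{\mathcal D}=\mathcal D(\ell=1)$ is the class prior. Write $\rho(f,g)=\mathcal D(f\ne g)$, so that the error of $f$ is $\rho(f,\ell)$. Let $\mathcal B(h,r)=\{g\in\mathcal H:\rho(g,h)\le r\}$, and let $\mathrm{DIS}(V)$ be the set of points on which two members of $V$ disagree. The *disagreement coefficient* (Hanneke, 2007) is
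$$\sup_{h\in\mathcal H,\ r>0}\ \mathcal D\big(\mathrm{DIS}(\mathcal B(h,r))\big)/r .$$

An *ordinary* active learner receives $\ell(x)$ when it requests a pool point $x$. CAL is the ordinary learner that scans the pool and requests each point on which the hypotheses consistent with its earlier labels disagree. Let $\Lambda^*(\varepsilon)$ be the least number of requests with which some ordinary learner, for every target, has error at most $\varepsilon$ with probability at least $3/4$.

**Lemma 2.1** (Kulkarni, Mitter and Tsitsiklis, 1993). *Suppose a learner receives at most $T$ binary responses. Suppose that, for each of $N$ targets at pairwise distance more than $2\varepsilon$, it has error at most $\varepsilon$ with probability at least $3/4$. Then $2^T\ge 3N/4$.*

Indeed, once the pool and the random seed are fixed, there are at most $2^T$ outputs, and each is accurate for at most one of these targets.

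### 2.2 Tail Bounds

We use the following forms of the Chernoff and Bernstein inequalities.

**Lemma 2.2.** *(i) A binomial variable $Z$ satisfies $\Pr[Z>2\mathbb EZ+z]\le e^{-z}$.*

*(ii) If $X_1,\dots,X_m$ are i.i.d. with $|X_i|\le1$ and $\mathbb EX_i^2\le v$, then their average differs from its mean by more than $t$ with probability at most $2\exp(-mt^2/(2v+2t))$.*

Throughout, $L=\lceil\log_2(1/\varepsilon)\rceil$ and $\gamma=10^{-4}$. The absolute constant $c>0$ is sufficiently small, and the absolute constant $C$ is sufficiently large in terms of $c$.

## 3 Setup

A PU learner at *rate* $\omega$ sees an i.i.d. pool $x_1,\dots,x_n$ and adaptively requests distinct indices. The response to index $i$ is $\ell(x_i)\xi_i$, where the $\xi_i$ are independent Bernoulli$(\omega)$ variables. Response $0$ means that no label was revealed. For continuous $\mathcal D$, this is the model of Mansouri et al. with the pool size made explicit. We describe our examples on finite domains. They become continuous when we append a uniform coordinate in $[0,1]$ that all hypotheses ignore.

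**Definition 3.1.** An *$(n,T,\varepsilon,\delta)$-learner* for an instance is a PU learner that uses at most $n$ pool points and $T$ requests and, for every target, has error at most $\varepsilon$ with probability at least $1-\delta$. It may be randomized and improper, and it may depend on $\mathcal H$, $\mathcal D$ and $\omega$.

For lower bounds it is enough to study rate $1/2$.

**Lemma 3.2.** *An $(n,T,\varepsilon,\delta)$-learner at rate $\omega\le1/2$ yields an $(n',T',\varepsilon,3\delta)$-learner at rate $1/2$, where $n'=4\omega n+\ln(1/\delta)$ and $T'=4\omega T+\ln(1/\delta)$.*

*Proof.* Mark each of $n$ slots independently with probability $2\omega$. Fill the marked slots with real pool points and the others with self-generated samples from $\mathcal D$. Run the given learner, forwarding requests to marked slots and answering $0$ to the rest. This simulates rate $\omega$ exactly.

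The mark of an unrequested slot is independent of the learner's view. So the numbers of real points and real requests are dominated by binomials with means $2\omega n$ and $2\omega T$. Abort if a budget is exceeded, and apply Lemma 2.2(i). ∎

Fix a learner at rate $1/2$ with $n$ pool points and at most $T$ requests. A *run* consists of the pool, the seed and the *transcript* $\tau=(i_1,y_1,i_2,y_2,\dots)$ of requests and responses. For $f:\mathcal X\to[0,1]$, let $\mathbb P_f$ be the law of the run when a request at $x$ is answered by $1$ with probability $f(x)/2$. Given the pool and the seed, the learner is a decision tree, and its leaf $\tau$ is reached with probability
$$P_f(\tau)=\prod_t\phi(f(x_{i_t}),y_t),\qquad \phi(z,1)=\tfrac z2,\quad\phi(z,0)=1-\tfrac z2 .$$

The next lemma underlies all our lower bounds. It compares a random target with its mean, however the learner selects points from the pool.

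Let each point $x$ have a *type* $\kappa(x)$ in a finite set. Call nonempty finite sets of classifiers $F_1,\dots,F_b$ an *independent family with mean $f$* if:

- given $\kappa(x)$, the $b$ vectors $(h(x))_{h\in F_a}$, $a\le b$, are independent;
- for every $h$ in the family, $\mathbb E[h(x)\mid\kappa(x)]=f(x)\in\{0\}\cup[1/2,1]$.

Call a transcript *light* if, for every $a$,
$$\operatorname*{avg}_{h,h'\in F_a}\ \exp\Big(4\sum_t\big|\mathrm{Cov}(h,h'\mid\kappa(x_{i_t}))\big|\Big)\le\sqrt b .\tag{2}$$
When all $F_a$ are singletons, this condition reads
$$8\sum_t f(x_{i_t})\big(1-f(x_{i_t})\big)\le\ln b.\tag{3}$$

**Lemma 3.3.** *If $b\ge2^{16}$ and $\max\{T,\ln(3n)\}\le b^{1/8}$, then every set $E$ of runs satisfies*
$$\mathbb P_f[E\text{ and }\tau\text{ is light}]\le2\operatorname*{avg}_a\operatorname*{avg}_{h\in F_a}\mathbb P_h[E]+\exp(-b^{1/4}).$$

*Proof.* Condition on the types of all pool points. They determine $P_f(\tau)$ and whether $\tau$ is light. Fix a light sequence $\tau$ of distinct indices and responses with $P_f(\tau)>0$, whether or not the learner can produce it. Put
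$$Z_a=\operatorname*{avg}_{h\in F_a}P_h(\tau)/P_f(\tau).$$
As functions of the pool, the $Z_a$ are independent and nonnegative. They have mean $1$, because $\phi$ is affine in $z$ and the pool points are independent. For a single request,
$$\frac{\mathbb E[\phi(h(x),y)\phi(h'(x),y)\mid\kappa]}{\phi(f(x),y)^2}=1+\frac{\mathrm{Cov}(h,h'\mid\kappa)}{4\phi(f(x),y)^2}\le e^{4|\mathrm{Cov}(h,h'\mid\kappa)|},$$
since $\phi(f(x),y)\ge1/4$ whenever the covariance is nonzero. By (2), $\mathbb EZ_a^2\le\sqrt b$.

A lower tail bound for nonnegative variables needs only second moments (Maurer, 2003). For $u=1/(2\sqrt b)$ we have $\mathbb Ee^{-uZ_a}\le\exp(-u+u^2\sqrt b/2)$, and hence
$$\Pr\Big[\sum_aZ_a\le b/2\Big]\le e^{-\sqrt b/8}.$$
There are at most $(3n)^T\le\exp(b^{1/4})$ sequences $\tau$, and $\sqrt b/8\ge2b^{1/4}$. So, outside a set of pools of probability at most $\exp(-b^{1/4})$, every light $\tau$ satisfies $P_f(\tau)\le2\operatorname{avg}_a\operatorname{avg}_{h\in F_a}P_h(\tau)$. Sum this over the light leaves that lie in $E$, and average over pools and seeds. ∎

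**Corollary 3.4.** *Under the conditions of Lemma 3.3, suppose $\mathcal H$ contains two independent families of $b$ sets with the same mean, and all transcripts are light for both. If hypotheses from different families are more than $2\varepsilon$ apart, then there is no $(n,T,\varepsilon,1/8)$-learner at rate $1/2$.*

*Proof.* Suppose there is one. Let $E_i$ be the event that the output is not within $\varepsilon$ of any member of family $i$. One of $E_1,E_2$ always occurs, but Lemma 3.3 gives $\mathbb P_f[E_i]\le1/4+e^{-16}$ for both. ∎

## 4 Analysis with Known $\pi_{\mathcal D}$

An instance has a *fixed prior* if all its hypotheses have the same positive mass. Lower bounds for such instances apply to learners that are told $\pi_{\mathcal D}$.

Our first example has integer parameters $k\ge1$ and $s\ge64k$. A point consists of independent fair bits $x_{j,v}$, arranged in blocks $j=1,\dots,k$. Block $j$ has $N_j=2^{s2^j}$ variables. The class $\mathcal H_{k,s}$ consists of all disjunctions
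$$h_w(x)=x_{1,w_1}\vee\dots\vee x_{k,w_k}$$
with one variable from each block.

The example rests on three observations. (i) A few negative examples identify $w_1$. This halves the disagreement region and doubles the frequency of negatives in it, which pays for the doubled description length of $w_2$, and so on. (ii) A PU learner sees negatives of frequency $p$ only as a relative drop of $p$ in its response rate, so it pays about $1/(\omega p^2)$ requests where CAL pays $1/p$. (iii) Selecting points from the pool helps only when the pool is large enough to control whole blocks.

Two hypotheses that differ in $i\ge1$ blocks are at distance $2^{1-k}(1-2^{-i})$, which lies in $[2^{-k},2^{1-k})$. So accuracy $\varepsilon<2^{-k-1}$ identifies the target.

**Lemma 4.1.** *If $\varepsilon<2^{-k-1}$ and $\ln(3n)\le2^{s/8}$, then $\mathcal H_{k,s}$ has no $(n,s4^k/32,\varepsilon,1/8)$-learner at rate $1/2$.*

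*Proof.* Since $N_{j+1}=N_j^2$, we can arrange the variables in a forest in which each variable of block $j<k$ has $N_j$ children in block $j+1$. For a root $a$, let $F_a$ consist of the disjunctions along the paths from $a$ to a leaf. Different trees use disjoint variables. With a single type, the two halves of the roots therefore give two independent families with $b=N_1/2$ and mean $f\equiv1-2^{-k}$. Both $T=s4^k/32$ and $\ln(3n)$ are at most $2^{s/8}\le b^{1/8}$.

Two random members of $F_a$ share exactly $j$ variables with probability at most $N_1/N_j$. Their covariance then lies in $[0,2^{j-2k}]$, and
$$\exp(4T2^{j-2k})=\exp(s2^j/8)\le N_j^{1/4}.$$
The left side of (2) is thus at most $\sum_{j}N_1N_j^{-3/4}\le N_1^{1/4}+1\le\sqrt b$. All transcripts are light, and Corollary 3.4 applies. ∎

**Theorem 4.2.** *The class $\mathcal H_{k,s}$ has a fixed prior, VC dimension $d\in[s2^k,s2^{k+1})$, and disagreement coefficient $\theta\in[2^{k-2},2^k]$.*

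*(a) With probability at least $0.99$, CAL identifies the target after at most $6kd$ requests and $O(d\theta)$ pool points.*

*(b) Let $\omega\le1/2$, $\varepsilon<2^{-k-1}$ and $\omega n\ge Cd^4$. The least $T$ for which an $(n,T,\varepsilon,1/24)$-learner exists at rate $\omega$ is*
$$\Theta\!\left(\frac d\omega\min\Big\{\theta,\;1+\frac d{\ln\ln(\omega n)}\Big\}\right).$$

*Proof.* Put $d_0=s2^k$ and $\mu=\log_2\log_2(\omega n)$. Every hypothesis has mass $1-2^{-k}$. The $2^{d_0}$ variables of block $k$ shatter $d_0$ suitable points that vanish on the other blocks, and $\log_2|\mathcal H_{k,s}|<2d_0$. The minimum distance gives $\theta\le2^k$. A ball of radius $2^{1-k}$ is the whole class, whose disagreement region contains every point with no constant block. These points have mass at least $1/2$, so $\theta\ge2^{k-2}$.

**Claim 1.** Part (a) holds.

*Proof of Claim 1.* Let $\ell=h_w$ and $A_j=\{x:x_{i,w_i}=0\text{ for all }i<j\}$. Cut the pool into $k$ consecutive segments, ending segment $j$ once it contains $6d_0$ points of $A_j$. Their expected total length is less than $6d_02^k$.

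For $v\ne w_j$, a random point of $A_j$ is negative and has $x_{j,v}=1$ with probability $2^{j-k-2}$. Such a point refutes every hypothesis that uses $x_{j,v}$. Segment $j$ therefore refutes all wrong variables of block $j$, except with probability at most $N_j\exp(-1.5\,s2^j)\le1/N_j$.

CAL's version space is consistent with all points scanned so far, requested or not. So if the earlier segments succeed, its disagreement region during segment $j$ lies in $A_j$, and it makes at most $6d_0$ requests there. A union bound and Markov's inequality prove the claim.

**Claim 2.** The lower bound in (b) holds.

*Proof of Claim 2.* Lemma 3.2 gives an $(n',T',\varepsilon,1/8)$-learner at rate $1/2$ with $\ln(3n')\le2^{\mu+1}$ and $T'=4\omega T+\ln24$. Let $j\ge0$ be the least integer with $s2^j\ge8(\mu+1)$.

Suppose $j<k$. We obtain a learner for $\mathcal H_{k-j,s2^j}$ by prepending $j$ random blocks to each pool point. A request is answered by a fair coin if $x_{1,1}\vee\dots\vee x_{j,1}=1$, and is forwarded otherwise. Lemma 4.1 now gives $T'>d_02^{k-j}/32$. By the choice of $j$, either $j=0$ or $2^{k-j}>d_0/(16(\mu+1))$.

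If $j\ge k$, then $d_0<16(\mu+1)$, and Lemma 2.1 gives $T'\ge d_0-1$.

In both cases $T'=\Omega(d_0\min\{2^k,1+d_0/\mu\})$. Also $T'\ge8>2\ln24$, so $T\ge T'/(8\omega)$.

**Claim 3.** The upper bound in (b) holds.

*Proof of Claim 3.* Let $j$ be the largest element of $\{1,\dots,k\}$ with $s2^j\le\mu-3$, or $0$ if there is none. Then $2^{k-j}=O(\min\{2^k,1+d_0/\mu\})$. The first $j$ blocks contain at most $\frac14\log_2(\omega n)$ variables.

First request points on which these blocks vanish. Each request refutes a given wrong value of $(w_{j+1},\dots,w_k)$ with probability at least $\omega2^{j-k-1}$. So $O(d_02^{k-j}/\omega)$ requests identify these variables with probability $0.99$.

Next, for each $i\le j$, request points on which the identified variables and all blocks in $\{1,\dots,j\}\setminus\{i\}$ vanish. There the target equals $x_{i,w_i}$, and $\lceil8\ln(N_i)/\omega\rceil$ requests identify $w_i$ except with probability $1/N_i$. These requests total $O(d_0/\omega)$.

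Each condition imposed on a point has probability at least $2^{-k}(\omega n)^{-1/4}$. The expected number of points scanned is therefore $O(d^3(\omega n)^{1/4}/\omega)$, which is at most $n/100$. Markov's inequality completes the proof. ∎

Thus, while $\ln\ln(\omega n)\le d/\theta$, every PU learner uses $\Omega(\theta/(\omega\ln\theta))$ times as many requests as CAL.

To remove the logarithm and allow larger pools, we attach a trail of hints to an instance. The hints are rare negatives that lead to a place where the name of the target is written. An ordinary learner follows them with about $\sqrt T$ requests, while a PU learner with $T$ requests cannot use them.

**Lemma 4.3.** *Let $(\mathcal H_0,\mathcal D_0)$ have at most $2^J$ hypotheses ($J\ge1$), pairwise distances at least $5\varepsilon$, and disagreement coefficient at most $\theta_0$. Let $q\ge2$ and $T\ge q^2$, and let $b\ge2^{16}$ be an integer with $\ln b\ge16T/q$. There is an instance $(\mathcal H,\mathcal D)$ with the following properties.*

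*(a) It has at most $8Tb|\mathcal H_0|$ hypotheses and disagreement coefficient at most $\theta_0+2q$. It has a fixed prior if $(\mathcal H_0,\mathcal D_0)$ does.*

*(b) An ordinary learner always reaches error at most $\varepsilon/16$, using in expectation at most $30\sqrt T+J$ requests and $O(TJ(\sqrt T+J)/\varepsilon)$ pool points.*

*(c) Let $\ln(3n)\le b^{1/8}$ and $\delta\ge\exp(-b^{1/4})$. At rate $1/2$, every $(n,T,\varepsilon,\delta)$-learner for $(\mathcal H,\mathcal D)$ yields an $(n,T,0,7\sqrt\delta)$-learner for $(\mathcal H_0,\mathcal D_0)$.*

Appendix A contains the proof.

**Theorem 4.4.** *Let $\theta\ge C$, $\varepsilon\le1/\theta$ and $\Lambda\ge C\theta$. There is an instance with a fixed prior, at most $2^\Lambda$ hypotheses, disagreement coefficient at most $\theta$, and $\Lambda^*(\varepsilon/16)\le\Lambda$, for which the following holds. If $\omega\le1/2$, $\delta\le c$ and $\omega n\le\exp(\exp(c\Lambda))$, then every $(n,T,\varepsilon,\delta)$-learner at rate $\omega$ has*
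$$T\ge c\,\theta\Lambda/\omega.$$

*Proof.* Put $q=\theta/5$, $b=\lceil e^{\gamma\Lambda}\rceil$ and $T_0=\gamma q\Lambda/16\ge q^2$. Under $\mathcal D_0$, a point consists of $2b$ independent bits, each equal to $0$ with probability $1/q$. Let $\mathcal H_0$ be the $2b$ coordinate functions. Their distances are at least $1/q\ge5\varepsilon$, so we may take $\theta_0=q$.

Apply Lemma 4.3 with $T_0$ in place of $T$ and $J=\lceil\log_2(2b)\rceil$. The new instance has at most $16T_0b^2\le2^\Lambda$ hypotheses and coefficient at most $3q$. Since $30\sqrt{T_0}+J\le\Lambda/4$, Markov's inequality gives $\Lambda^*(\varepsilon/16)\le\Lambda$.

Suppose a learner has $T\le T_0/(8\omega)$. We may increase $\delta$ to $10^{-4}$. Lemma 3.2 gives an $(n',T_0,\varepsilon,3\delta)$-learner at rate $1/2$ with $\ln(3n')\le b^{1/8}$. Since $7\sqrt{3\delta}<1/8$, Lemma 4.3(c) gives an $(n',T_0,0,1/8)$-learner for $\mathcal H_0$.

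The two halves of $\mathcal H_0$ are independent families of singletons with mean $1-1/q$. We have $T_0\le b^{1/8}$, and all transcripts satisfy (3) because $8T_0/q\le\ln b$. This contradicts Corollary 3.4. ∎

**Remark 4.5.** The ordinary learner here uses only $O(\Lambda^4/\varepsilon)$ pool points. The doubly exponential limit on the PU learner's pool cannot be dropped, by the repetition argument of Kääriäinen (2006) and Hanneke and Yang (2015). The domain splits into at most $2^{|\mathcal H|}$ parts on which all hypotheses are constant. At constant confidence, each ordinary request can be replaced by $O(\ln(\Lambda)/\omega)$ PU requests in the same part. Parts of negligible total mass can be ignored, so a pool of size $2^{2^\Lambda}\mathrm{poly}(\Lambda/\varepsilon)/\omega$ supplies these points.

## 5 Analysis with Unknown $\pi_{\mathcal D}$

Without the class prior a second cost appears. If a candidate has the same positive mass as the target, half of its errors are missed positives, which the responses expose. Otherwise its errors may all be false positives, which only lower the response rate by a relative amount of about $1/\theta$. We first show that the learner can be forced to test for such a drop at $\Omega(L)$ scales. We then give an algorithm showing that there are no further costs.

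**Theorem 5.1.** *Let $\theta\ge C$, $\varepsilon\le\theta^{-2}$, $\delta\le c$ and $\Lambda\ge C\theta\sqrt L\ln(L/\delta)$. There is an instance with finitely many hypotheses, disagreement coefficient at most $\theta$, and $\Lambda^*(\varepsilon/16)\le\Lambda$, for which the following holds. If $\omega\le1/2$ and $\omega n\le\exp(\exp(c\Lambda/\sqrt L))$, then every $(n,T,\varepsilon,\delta)$-learner at rate $\omega$ has*
$$T\ge c\,\theta^2L\ln(L/\delta)/\omega.$$

*Proof.* Put $q=\theta/5$, $M=\lfloor L/3\rfloor$, $K=\lceil\sqrt M\rceil$ and $\delta'=7\sqrt{3\delta}\le1/8$. Let
$$b_0=\big\lceil e^{\gamma\Lambda/\sqrt L}\big\rceil,\qquad T_0=\frac{Mq^2}5\ln\frac K{12\delta'}=\Theta\big(\theta^2L\ln(L/\delta)\big).$$
Since $\ln b_0\ge\gamma C\theta\ln(L/\delta)$, we have
$$b_0\ge2^{16},\qquad T_0\le b_0^{1/8},\qquad \exp(-b_0^{1/4})\le\frac\delta K,\qquad\frac{64T_0}{Mq}\le\ln b_0.\tag{4}$$

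The base instance has regions $X_1,\dots,X_M$, with $\mathcal D_0(X_j)$ proportional to $2^{-j}$. Each point carries $b_0$ independent bits, each equal to $0$ with probability $1/q$. A hypothesis in $\mathcal H_0$ selects at most $K$ *active* regions and one bit position for each. It outputs the selected bit on an active region and $1$ elsewhere.

Hypotheses that differ on $X_j$ differ on at least a $1/q$ fraction of it. Hence all distances are at least $2^{-M}/q\ge5\sqrt\varepsilon/\theta\ge5\varepsilon$. Also, a ball of radius $r$ has disagreement only in regions of mass at most $qr$, so we may take $\theta_0=2q$.

**Claim 1.** If $\ln(3n')\le b_0^{1/8}$, the base instance has no $(n',T_0,0,\delta')$-learner at rate $1/2$.

*Proof of Claim 1.* Suppose it has one. We may assume that its output lies in $\mathcal H_0$. Draw $h$ uniformly among the hypotheses with $K-1$ active regions. Then draw $j$ uniformly among its inactive regions, of which there are at least $M/2$.

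Let $G_{h,j}$ be the event that the output is $h$ and at most $8T_0/M$ requests fall in $X_j$. At most $M/8$ regions receive more requests than this, so
$$\alpha:=\operatorname*{avg}_{h,j}\mathbb P_h[G_{h,j}]\ge\tfrac34(1-\delta')\ge\tfrac12.$$

Let $h^{j,u}$ be $h$ with region $j$ activated at position $u$. Give all of $X_j$ one type, and classify the other points by $h(x)$. Then the singletons $\{h^{j,u}\}$, $u\le b_0$, form an independent family. Its mean $f_{h,j}$ equals $1-1/q$ on $X_j$ and $h$ elsewhere. By (3) and (4), transcripts in $G_{h,j}$ are light. Lemma 3.3 gives
$$\alpha':=\operatorname*{avg}_{h,j}\mathbb P_{f_{h,j}}[G_{h,j}]\le2\operatorname*{avg}_{h,j,u}\mathbb P_{h^{j,u}}[\text{output}=h]+\frac\delta K\le\frac{3\delta'}K.$$
For the last step, condition on the target $h^{j,u}$. Then $h$ is uniform among $K$ distinct wrong outputs, whose probabilities sum to at most $\delta'$.

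A request in $X_j$ contributes $-\frac12\ln(1-q^{-2})\le q^{-2}$ to $\mathrm{KL}(\mathbb P_h\|\mathbb P_{f_{h,j}})$, and other requests contribute nothing. By the chain rule and the data processing inequality,
$$\frac{2T_0}{Mq^2}\ \ge\ \operatorname*{avg}_{h,j}\mathrm{KL}(\mathbb P_h\|\mathbb P_{f_{h,j}})\ \ge\ \alpha\ln\frac1{\alpha'}-\ln2\ \ge\ \frac12\ln\frac K{12\delta'}.$$
This contradicts the definition of $T_0$ and proves the claim.

Apply Lemma 4.3 with $T_0$ in place of $T$, with $b=\max\{b_0,\lceil e^{16T_0/q}\rceil\}$, and with $J=\lceil K\log_2(Mb_0+1)\rceil\le3\gamma\Lambda$. The new instance has coefficient at most $4q\le\theta$. Since $\sqrt{T_0}\le\Lambda/C$, we have $30\sqrt{T_0}+J\le\Lambda/4$, and so $\Lambda^*(\varepsilon/16)\le\Lambda$.

Suppose $T\le T_0/(8\omega)$. As $\ln(1/\delta)\le T_0/2$, Lemma 3.2 gives an $(n',T_0,\varepsilon,3\delta)$-learner at rate $1/2$, with $\ln(3n')\le b_0^{1/8}$. Lemma 4.3(c) then contradicts Claim 1. ∎

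The ordinary learner again needs only $O(\Lambda^4/\varepsilon)$ pool points.

Algorithm 1 halves its error in each of $L$ phases. It proposes a candidate from a random part of a net, using the usual PU reweighting (see Elkan and Noto, 2008), and then tests the candidate. If the test fails, it doubles its effort. A phase is expensive only if few of the current net points are near the target, and these costs telescope.

**Algorithm 1.** Active PU learning by proposing and testing

**Input:** $\mathcal H,\mathcal D,\omega,\varepsilon,\delta$, and a bound $\theta\ge1$ on the disagreement coefficient.

1. If $\pi_{\mathcal D}$ is known, delete the hypotheses whose positive mass differs from it and set $\sigma\leftarrow1$. Otherwise set $\sigma\leftarrow\theta$.
2. Let $\mathcal G\subseteq\mathcal H$ be a maximal set with pairwise distances more than $\varepsilon/8$. Pick any $\hat h\in\mathcal G$.
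3. For $r=1,\frac12,\dots,2^{1-L}$, set $V\leftarrow\mathcal B(\hat h,2r)$, $R\leftarrow\mathrm{DIS}(V)$ and $\lambda\leftarrow4\sigma\ln(16L/\delta)$, and repeat the following round.
   - Draw $\lceil e^{\lambda/2}\rceil$ independent uniform members of $\mathcal G\cap V$.
   - Set $m\leftarrow\lceil10^4\lambda/(\omega r)\rceil$ and take fresh pool points $x_1,\dots,x_{2m}$. Request those in $R$. Let $y_i$ be the response, with $y_i=0$ outside $R$.
   - Let $g$ be a drawn hypothesis maximizing $\sum_{i\le m}g(x_i)(y_i-\omega/2)$.
   - If $\pi_{\mathcal D}$ is known, set $\hat\rho\leftarrow\frac2{\omega m}\sum_{i>m}(1-g(x_i))y_i$. Otherwise set $\hat\rho\leftarrow\mathcal D(R\cap\{g=1\})+\frac1{\omega m}\sum_{i>m}(1-2g(x_i))y_i$.
   - If $\hat\rho\le3r/8$, set $\hat h\leftarrow g$ and move to the next $r$. Otherwise double $\lambda$.
4. Return $\hat h$.

**Theorem 5.2.** *Let $\varepsilon,\delta\in(0,1/2]$ and $\omega\in(0,1]$. Consider any instance with disagreement coefficient at most $\theta$ and $\Lambda^*(\varepsilon/16)\le\Lambda$. With probability at least $1-\delta$, Algorithm 1 has error at most $\varepsilon$ and uses*
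$$O\!\left(\frac{\theta\big(\Lambda+\sigma L\ln(L/\delta)\big)}\omega\right)\text{ requests}\quad\text{and}\quad O\!\left(\frac{\Lambda+\sigma\ln(L/\delta)}{\omega\varepsilon}\right)\text{ pool points.}$$

*Proof.* Lemma 2.1 gives $\ln|\mathcal G|\le\Lambda+1$. Let $\nu(t)=|\mathcal G\cap\mathcal B(\ell,t)|$ and $I_r=\ln(\nu(4r)/\nu(r/8))$. Every phase has $r>\varepsilon$, so $\nu(r/8)\ge1$.

Consider a phase that starts with $\rho(\hat h,\ell)\le r$, as the first one does. Then $\mathcal B(\ell,r/8)\subseteq V\subseteq\mathcal B(\ell,3r)$ and $\mathcal D(R)\le2\theta r$. All members of $V$ agree with $\ell$ outside $R$.

**Claim 1.** Except with probability $8e^{-\lambda/(4\sigma)}$, a round has the following properties: (i) it makes $O(\theta\lambda/\omega)$ requests; (ii) $|\hat\rho-\rho(g,\ell)|\le r/8$; (iii) if $\lambda\ge4I_r$, then $\rho(g,\ell)\le r/4$.

*Proof of Claim 1.* (i) By Lemma 2.2(i), there are at most $8\theta rm+\lambda$ requests, except with probability $e^{-\lambda}$.

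(ii) Given $g$, both estimators have mean $\rho(g,\ell)$. For the first, equal masses give $\rho(g,\ell)=2\mathcal D(g=0,\ell=1)$. For the second, $\mathbf 1[g\ne\ell]=g+(1-2g)\ell$. The summands have second moment at most $1.5\,\omega r$ in the first case and $2\theta\omega r$ in the second. By Lemma 2.2(ii), the failure probability is at most $2e^{-\lambda/\sigma}$.

(iii) For $h\in V$, the variable $(\ell(x_i)-h(x_i))(y_i-\omega/2)$ has mean $\omega\rho(h,\ell)/2$ and second moment at most $3\omega r$. By Lemma 2.2(ii) and a union bound, its average is within $\omega r/32$ of its mean for all drawn $h$, except with probability $4e^{-\lambda/2}$. The error of $g$ then exceeds the least error of a drawn hypothesis by at most $r/8$.

If $\lambda\ge4I_r$, each draw lies in $\mathcal B(\ell,r/8)$ with probability at least $e^{-\lambda/4}$. All draws miss this ball with probability at most $\exp(-e^{\lambda/4})\le e^{-\lambda/4}$. This proves the claim.

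Over the rounds of a phase, the failure probabilities sum to at most $8\sum_{i\ge0}(\delta/(16L))^{2^i}\le\delta/L$. If no round fails, an accepted $g$ has error at most $r/2$, and the phase ends no later than the first round with $\lambda\ge4I_r$. Its values of $\lambda$ then sum to $O(I_r+\sigma\ln(L/\delta))$.

By induction, with probability at least $1-\delta$ all phases succeed and the final error is at most $2^{-L}\le\varepsilon$. The sum $\sum_rI_r$ telescopes to at most $5\ln|\mathcal G|$, which gives the bound on requests. The bound on the pool follows from $I_r\le\ln|\mathcal G|$ and $\sum_r1/r\le2/\varepsilon$. ∎

Stopping Algorithm 1 when it exceeds these budgets gives a learner in the sense of Definition 3.1. Theorems 4.4, 5.1 and 5.2 therefore combine as follows.

**Corollary 5.3.** *Let $\theta\ge C$, $\varepsilon\le\theta^{-2}$, $\delta\le c$, $\omega\le1/2$ and $\Lambda\ge C\theta\sqrt L\ln(L/\delta)$, and let*
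$$C\Lambda/\varepsilon\ \le\ \omega n\ \le\ \exp\big(\exp(c\Lambda/\sqrt L)\big).$$
*Over all instances with disagreement coefficient at most $\theta$ and $\Lambda^*(\varepsilon/16)\le\Lambda$, the worst-case number of PU requests needed with a pool of size $n$ is*
$$\Theta\!\left(\frac{\theta\Lambda+\theta^2L\ln(L/\delta)}\omega\right).$$
*If $\pi_{\mathcal D}$ is known and also $\Lambda\ge L\ln(L/\delta)$, it is $\Theta(\theta\Lambda/\omega)$.*

## 6 Conclusion and Open Problems

Unless the pool is doubly exponentially large, PU feedback can multiply the label complexity of active learning by $\theta/\omega$. An unknown class prior can add a further $\theta^2L\ln(L/\delta)/\omega$ requests, and no problem costs more than these two terms. Substituting Hanneke's bound for $\Lambda$ in Theorem 5.2 gives the expression (1). So (1) is a special case of a comparison between the two models in which neither term can be improved.

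What can be improved in (1) is the substitution. The proof of Theorem 5.2 uses $\Lambda$ only to bound $\ln|\mathcal G|$, which is $O(dL)$ by Haussler's (1995) packing bound. When $\mathcal D$ and $\omega$ are known, the term involving $d$ therefore needs only one factor of $\theta$.

The lower bounds also apply to persistent random classification noise. At rate $1/2$, changing each response $0$ to $1$ with probability $1/3$ produces labels that are flipped independently with probability $1/3$. By Theorem 4.4, this noise can raise the label complexity from $\Lambda$ to $\Omega(\Lambda^2)$ for all pools of size up to $\exp(\exp(c\Lambda))$.

Three questions remain. First, against CAL itself we prove a factor $\theta/(\omega\ln\theta)$, and we do not know whether the logarithm can be removed. Second, Corollary 5.3 does not cover small $\Lambda$. If an ordinary learner uses $\Lambda$ labels, do $\mathrm{poly}(\Lambda)/\omega$ PU requests and a polynomially larger pool always suffice? Third, does Theorem 5.2 still hold, up to an additive cost for finding a first positive example, when $\omega$ and $\mathcal D$ are unknown?

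## A Proof of Lemma 4.3

**Construction.** Give each $h\in\mathcal H_0$ a distinct $J$-bit name. Take the complete binary tree of depth $m$, where $4T\le2^m<8T$. Write $|v|$ for the depth of a node, and $v\preceq a$ if $v$ lies on the path from the root to the leaf $a$. Attach to each leaf $a$ the $2J$ *cells* $(a,i,z)$, for $1\le i\le J$ and $z\in\{0,1\}$. Put
$$p_0=1/q,\qquad p_j=2^{(j-m)/2-1}\quad(1\le j\le m).$$

A point drawn from $\mathcal D_1$ is located at the root with probability $1/2$. Otherwise its location is uniform among the other nodes and the cells. A point at a node $v$ carries independent bits $x_{a,u}$, indexed by leaves $a$ and keys $u\le b$. Each bit equals $0$ with probability $p_{|v|}$.

Let $\beta=\varepsilon/16$ and $\mathcal D=(1-\beta)\mathcal D_0+\beta\mathcal D_1$, on the disjoint union of the two domains. The class $\mathcal H$ has one hypothesis for each triple $(h,a,u)$, defined as follows.

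- On the old domain it equals $h$.
- At nodes $v\preceq a$ it equals $x_{a,u}$.
- On the cell $(a,i,z)$ it equals $0$ if $z$ is the $i$th bit of the name of $h$.
- Everywhere else it equals $1$.

**Proof of (a).** The size bound is immediate. All hypotheses have the same positive mass under $\mathcal D_1$, so a fixed prior is preserved.

Hypotheses with different pairs $(a,u)$ disagree on mass at least $\beta/(2q)$ at the root. Hypotheses with different $h$ are at distance at least $5\varepsilon(1-\beta)\ge\beta$. So a ball of radius $r$ is a singleton unless $\beta\le2qr$. Its restriction to the old domain lies in a $\mathcal D_0$-ball of radius $r/(1-\beta)$. Its disagreement region is therefore empty or has mass at most $\theta_0r+\beta\le(\theta_0+2q)r$.

**Proof of (b).** Start at the root. Request points at the two children of the current node alternately until a negative label appears, and move to the child that produced it. This follows the path to $a$ without error. The expected number of requests is at most
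$$\sum_{j=1}^m\frac2{p_j}\le\frac{4\cdot2^{m/2}}{\sqrt2-1}\le30\sqrt T.$$
Then $J$ requests in the cells of $a$ reveal $h$. Any extension of $h$ has error at most $\beta$. Each location has mass $\Omega(\varepsilon/(TJ))$, which gives the bound on the pool.

**Proof of (c).** Given a pool from $\mathcal D_0$, replace each point independently with probability $\beta$ by a sample from $\mathcal D_1$, and run the given learner. Forward its requests on the old domain. Answer $1$ with probability $(1-1/q)/2$ at the root, and with probability $1/2$ at all other locations. Output the member of $\mathcal H_0$ nearest under $\mathcal D_0$ to the learner's output.

Fix a target $h\in\mathcal H_0$. The simulated run has law $\mathbb P_f$, where $f$ equals $h$ on the old domain, $1-1/q$ at the root, and $1$ elsewhere. Let $E$ be the event that the final output is not $h$. We must show that $\mathbb P_f[E]\le7\sqrt\delta$. Error at most $\varepsilon$ under $\mathcal D$ implies error less than $2\varepsilon$ under $\mathcal D_0$, so $\mathbb P_{(h,a,u)}[E]\le\delta$ for all $a$ and $u$.

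For a leaf $a$, let $S_a$ be the sum of $p_{|v|}^2$ over the requests at non-root nodes $v\preceq a$. Call $a$ *unnoticed* in a run if $S_a\le1$ and no cell of $a$ is requested.

Fix a run and draw $a$ uniformly. A cell of $a$ is requested with probability at most $T2^{-m}\le1/4$. Since $2^{-j}p_j^2=2^{-m-2}$ for all $j\ge1$, the mean of $S_a$ is at most $1/16$. So in every run at least half of the leaves are unnoticed. Writing $G_a=E\cap\{a\text{ is unnoticed}\}$, we obtain
$$\mathbb P_f[E]\le2\operatorname*{avg}_a\mathbb P_f[G_a].\tag{5}$$

Now fix $a$. Let the type of an old point be $h(x)$, and the type of a new point be its location. The singletons $\{(h,a,u)\}$, $u\le b$, form an independent family. Its mean $f_a$ differs from $f$ only on cells of $a$ and at non-root nodes $v\preceq a$, where it equals $1-p_{|v|}$. On $G_a$, the Cauchy–Schwarz inequality gives
$$\sum_tf_a(x_{i_t})\big(1-f_a(x_{i_t})\big)\le T/q+\sqrt{TS_a}\le2T/q,$$
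so the transcript is light by (3). Also $\ln T\le2\sqrt T\le(\ln b)/8$. Lemma 3.3 yields $\mathbb P_{f_a}[G_a]\le3\delta$.

Let $W$ be the product of the ratios $\phi(f(x_{i_t}),y_t)/\phi(f_a(x_{i_t}),y_t)$ over the requests at non-root nodes $v\preceq a$. On $G_a$, this is the likelihood ratio of the whole run. Under $\mathbb P_f$, a factor at a node with parameter $p\le1/2$ has conditional mean $1/(1-p^2)\le e^{4p^2/3}$. Hence $We^{-4S_a/3}$ is the final value of a supermartingale started at $1$, and $\mathbb E_f[W\mathbf 1_{G_a}]\le e^{4/3}<4$. By the Cauchy–Schwarz inequality,
$$\mathbb P_f[G_a]^2\le\mathbb E_f[W\mathbf 1_{G_a}]\;\mathbb E_f[W^{-1}\mathbf 1_{G_a}]\le4\,\mathbb P_{f_a}[G_a]\le12\delta.$$
Together with (5), this gives $\mathbb P_f[E]\le2\sqrt{12\delta}<7\sqrt\delta$. ∎
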